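# The Critical Sparsity Degree for Minimum-Variance Estimation in Gaussian Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-mean Gaussian vector in $\mathbb R^M$ is observed once. Its covariance matrix is a known noise term plus a nonnegative $S$-sparse combination of $N$ known positive semidefinite basis matrices. We ask how small $S$ must be for sparsity to have any effect on estimation with a prescribed mean. From a critical degree $S^*$ on, the mean of a finite-variance estimator at the sparse vectors determines its mean at the nonsparse ones. For linearly independent basis matrices, $S\ge S^*$ holds if and only if the Barankin bound for unbiased estimation equals the unconstrained Cramér–Rao bound at all sparse vectors. We prove that $S^*<3M$ always. We also prove that $S^*=M$ for almost every choice of $N\ge 2M-1$ basis matrices of full rank, or of $N\ge 6M$ basis matrices of any prescribed ranks.

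**Index Terms:** Sparse covariance estimation, Barankin bound, Cramér–Rao bound, completeness, RKHS.

## 1. Introduction

Let $\mathbf y\in\mathbb R^M$ be one observation of a zero-mean Gaussian signal in independent white Gaussian noise of known variance $\sigma^2>0$. In the *sparse covariance model* (SCM) of Jung, Schmutzhard, Hlawatsch, and Hero [1], the covariance matrix of $\mathbf y$ is
$$\tilde{\mathbf C}(\mathbf x)=\sigma^2\mathbf I+\sum_{k=1}^N x_k\mathbf C_k .$$
The basis matrices $\mathbf C_k\neq\mathbf 0$ are known and positive semidefinite. For a known $S\in\{1,\dots,N\}$, the unknown vector $\mathbf x$ lies in
$$\mathcal X_{S,+}=\{\mathbf x\in\mathbb R_+^N:\ \|\mathbf x\|_0\le S\}.$$

Sparsity can reduce the minimum achievable variance because the mean of an estimator is prescribed only on $\mathcal X_{S,+}$. The bounds in [1] describe how this gain depends on the signal-to-noise ratio (SNR). They concern the *sparse diagonalizable covariance model* (SDCM), where the $\mathbf C_k$ are projections on orthogonal subspaces.

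Our question is: *for which $S$ is there any gain at all?* For linearly independent $\mathbf C_k$, one would expect a gain for every $S<N$, since the constraint selects an $S$-dimensional part of an identifiable $N$-dimensional family. This is true for the SDCM but false in general. Although $N$ can be as large as $M(M+1)/2$, the gain is exactly zero, at every SNR, once $S$ reaches a critical degree $S^*<3M$.

We determine $S^*$ within a factor of three for all basis matrices. For almost all basis matrices we show that $S^*=M$, provided that $N\ge 2M-1$ (full rank) or $N\ge 6M$ (any ranks). The latter result uses a recent theorem on powers of binary forms [2].

It is known that sparsity does not lower the Cramér–Rao bound (CRB) at vectors with *fewer* than $S$ nonzero entries; see [3] for the sparse linear model and [1] for the SDCM. That effect is local, since every coordinate can be varied at such a vector. The effect studied here also occurs at vectors with exactly $S$ nonzero entries, where only $S$ coordinates can be varied. Lower variance bounds for general basis matrices appear in [4], and exact Barankin bounds for a sparse mean in white noise in [5].

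Classical results show that polynomial constraints on an exponential family create unbiased estimators of zero [6, 7]. They rely on a density for the sufficient statistic, which $\mathbf y\mathbf y^T$ does not have for $M\ge2$. Completeness of Gaussian covariance families without sparsity constraints is treated in [8]. To our knowledge, $S^*$ has not been considered before.

Section 2 turns the question into one about products of quadratic forms. Section 3 bounds $S^*$ for arbitrary basis matrices, Section 4 computes it for generic ones, and Section 5 gives two examples.

## 2. Algebraic Formulation of Minimum-Variance Estimation

### 2.1. Mean Functions

Let $f(\mathbf y;\mathbf x)$ be the pdf of $\mathcal N(\mathbf 0,\tilde{\mathbf C}(\mathbf x))$. Fix $\mathbf x_0\in\mathcal X_{S,+}$, write $\tilde{\mathbf C}_0=\tilde{\mathbf C}(\mathbf x_0)$, and put
$$\Omega=\{\mathbf x\in\mathbb R^N:\ \mathbf 0\prec\tilde{\mathbf C}(\mathbf x)\prec2\tilde{\mathbf C}_0\},\qquad \mathcal D=\Omega\cap\mathcal X_{S,+}.$$
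The set $\Omega$ is open and convex, and it contains $\mathbf 0$ and $\mathbf x_0$. For the SDCM, $\mathcal D$ is the domain used in [1]. On either set, the mean functions of the estimators with finite variance at $\mathbf x_0$ form a reproducing kernel Hilbert space (RKHS). The squared norm of a mean function is the least second moment at $\mathbf x_0$ of an estimator with that mean [9].

Define the quadratic forms $q_k(\boldsymbol\omega)=\boldsymbol\omega^T\mathbf C_k\boldsymbol\omega$ on $\mathbb R^M$. For $\mathbf p\in\mathbb N_0^N$, let $q^{\mathbf p}=\prod_kq_k^{p_k}$ and $|\mathbf p|=\sum_kp_k$. Let $\mathcal P_n$ be the space of forms (homogeneous polynomials) of degree $2n$ in $\boldsymbol\omega$.

Consider an estimator $\hat z(\mathbf y)$ with finite variance at $\mathbf x_0$. Every point of $\Omega$ has a complex neighborhood on which $\operatorname{Re}\tilde{\mathbf C}^{-1}(\mathbf x)\succeq\frac12\tilde{\mathbf C}_0^{-1}+\delta\mathbf I$ for some $\delta>0$, and on which therefore
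$$|f(\mathbf y;\mathbf x)|\le \text{const}\cdot f(\mathbf y;\mathbf x_0)^{1/2}e^{-\delta\|\mathbf y\|^2/2}.$$
By the Cauchy–Schwarz inequality, $|\hat z|$ times the right side is integrable. Hence the mean $\gamma(\mathbf x)=\mathsf E_{\mathbf x}\{\hat z\}$ is analytic on $\Omega$ and may be differentiated under the integral sign. The heat equation $\partial f/\partial x_k=\frac12q_k(\nabla_{\mathbf y})f$ then gives
$$\partial^{\mathbf p}\gamma(\mathbf 0)=2^{-|\mathbf p|}\Lambda(q^{\mathbf p}),\qquad \Lambda(P)=\int\hat z(\mathbf y)\,P(\nabla_{\mathbf y})f(\mathbf y;\mathbf 0)\,d\mathbf y. \tag{1}$$
Thus the derivatives of $\gamma$ at $\mathbf 0$ obey every linear relation among the products $q^{\mathbf p}$.

Conversely, let $\Lambda$ be any linear functional on $\mathcal P_n$. Choose the form $F$ of degree $2n$ with $P(\nabla)F=\Lambda(P)$ for all $P\in\mathcal P_n$. A polynomial $G$ has mean $[\exp(\frac12\nabla^T\boldsymbol\Sigma\nabla)G](\mathbf 0)$ under $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. So the polynomial estimator $\hat z=2^nn!\exp(-\frac{\sigma^2}{2}\nabla^T\nabla)F$ has mean
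$$\gamma(\mathbf x)=\Lambda\Big(\big(\textstyle\sum_kx_kq_k\big)^n\Big)=\displaystyle\sum_{|\mathbf p|=n}\binom n{\mathbf p}\Lambda(q^{\mathbf p})\,\mathbf x^{\mathbf p}. \tag{2}$$

### 2.2. The Critical Sparsity Degree

Let
$$\mathcal A_n=\operatorname{span}\{q^{\mathbf p}:|\mathbf p|=n\},\qquad \mathcal A_{n,S}=\operatorname{span}\{q^{\mathbf p}:|\mathbf p|=n,\ \|\mathbf p\|_0\le S\}.$$
These spaces coincide trivially for $n\le S$. We define the *critical sparsity degree* as
$$S^*=\min\{S:\ \mathcal A_{n,S}=\mathcal A_n\text{ for all }n\}\le N .$$
It depends only on the basis matrices.

Suppose that $S\ge S^*$ and that the mean $\gamma$ in (1) vanishes on $\mathcal D$. If $\|\mathbf p\|_0\le S$, then $\partial^{\mathbf p}\gamma(\mathbf 0)$ can be computed by one-sided differentiation within $\mathcal D$, so it is zero. By (1), $\Lambda$ annihilates $\mathcal A_{n,S}=\mathcal A_n$ for every $n$. All derivatives of $\gamma$ at $\mathbf 0$ thus vanish, and $\gamma=0$ on $\Omega$.

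The conclusion extends to every $\mathbf x\in\mathbb R^N_+$ at which the mean exists. Diagonalizing $\sum_kx_k\mathbf C_k$ shows that $|f(\mathbf y;t\mathbf x)|\le\text{const}\cdot f(\mathbf y;\mathbf x)$, both for $t\in[0,1]$ and for $t$ in a complex neighborhood of any point of $[0,1)$. Hence $\gamma(t\mathbf x)$ is analytic on $[0,1)$ and continuous on $[0,1]$. It vanishes near $t=0$, so $\gamma(\mathbf x)=0$.

Now let the $\mathbf C_k$ be linearly independent. The *Barankin bound* $L_k(\mathbf x_0)$ is the infimum of the variances at $\mathbf x_0$ of all estimators with mean $x_k$ on $\mathcal X_{S,+}$. Let $\mathbf u(\mathbf y)=\nabla_{\mathbf x}\log f(\mathbf y;\mathbf x_0)$ be the score. The unconstrained Fisher matrix $\mathbf J$, with entries $J_{kl}=\frac12\operatorname{tr}(\tilde{\mathbf C}_0^{-1}\mathbf C_k\tilde{\mathbf C}_0^{-1}\mathbf C_l)$, is invertible. Since $\mathsf E_{\mathbf x}\{\mathbf u\}=\mathbf J(\mathbf x-\mathbf x_0)$, the classical quadratic estimator [10]
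$$\hat{\mathbf x}(\mathbf y)=\mathbf x_0+\mathbf J^{-1}\mathbf u(\mathbf y) \tag{3}$$
is unbiased for all $\mathbf x$, sparse or not. Its covariance at $\mathbf x_0$ is $\mathbf J^{-1}$, so $L_k(\mathbf x_0)\le[\mathbf J^{-1}]_{kk}$.

If $S\ge S^*$, we apply the above argument to the difference between $\hat x_k$ and a finite-variance competitor. The competitor is then unbiased on the open neighborhood $\Omega$ of $\mathbf x_0$. The unconstrained CRB applies to it, and $L_k(\mathbf x_0)=[\mathbf J^{-1}]_{kk}$.

If $S<S^*$, take the least $n$ with $\mathcal A_{n,S}\ne\mathcal A_n$. Then $\mathcal A_n=\sum_lq_l\mathcal A_{n-1,S}$, so $q_lq^{\mathbf p}\notin\mathcal A_{n,S}$ for some $l$ and some $S$-sparse $\mathbf p$ with $|\mathbf p|=n-1$. Necessarily $\mathcal K=\operatorname{supp}(\mathbf p)$ has $S$ elements and $l\notin\mathcal K$. Choose $\Lambda$ vanishing on $\mathcal A_{n,S}$ but not on $q_lq^{\mathbf p}$.

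The estimator $\hat z$ of (2) has mean zero on $\mathcal X_{S,+}$. On the vectors supported in $\mathcal K$, the derivative $\partial\gamma/\partial x_l$ is a polynomial with a nonzero coefficient of $\mathbf x^{\mathbf p}$. For almost every $\mathbf x_0$ with support $\mathcal K$, we thus have $\operatorname{cov}_{\mathbf x_0}(\hat{\mathbf x},\hat z)=\mathbf J^{-1}\nabla\gamma(\mathbf x_0)\ne\mathbf 0$. Subtracting a suitable multiple of $\hat z$ then lowers the variance of some $\hat x_k$. We have proved the following.

**Theorem 2.1.** *For the SCM with any $\sigma^2>0$, the following hold.*

*(a) Let $S\ge S^*$. Two estimators with finite variance at $\mathbf x_0$ and equal means on $\mathcal D$ have equal means on $\Omega$, and at every $\mathbf x\in\mathbb R_+^N$ where both means exist.*

*(b) Let $S\ge S^*$ and let the $\mathbf C_k$ be linearly independent. Then $L_k(\mathbf x_0)=[\mathbf J^{-1}]_{kk}$ for all $k$ and all $\mathbf x_0\in\mathcal X_{S,+}$, and (3) attains this value.*

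*(c) Let $S<S^*$ and let the $\mathbf C_k$ be linearly independent. There is a set $\mathcal K$ of $S$ indices such that, for almost every $\mathbf x_0$ with support $\mathcal K$, we have $L_k(\mathbf x_0)<[\mathbf J^{-1}]_{kk}$ for some $k$.*

Part (a) covers biased estimators as well. It shows that restriction from $\Omega$ to $\mathcal D$ is an isometry between the two RKHSs.

## 3. Bounds on the Critical Sparsity Degree

We will compare $S^*$ with the easily computed number
$$d=\max_{\boldsymbol\omega\in\mathbb R^M}\operatorname{rank}\,(\mathbf C_1\boldsymbol\omega\ \cdots\ \mathbf C_N\boldsymbol\omega)\le M .$$
This is the maximal rank of the Jacobian of $\mathbf q=(q_1,\dots,q_N)$. Let it be attained at $\boldsymbol\omega_0$. We first show that
$$\binom{n+d-1}{d-1}\le\dim\mathcal A_n\le\binom{2n+d-1}{d-1}. \tag{4}$$
Some $d$ of the $q_k$ have independent gradients at $\boldsymbol\omega_0$. They are algebraically independent, which gives the left inequality.

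For the right inequality, note that the Jacobian at $\boldsymbol\omega_0$ maps $\boldsymbol\omega_0$ to $2\mathbf q(\boldsymbol\omega_0)$. This vector is nonzero, since otherwise semidefiniteness would force all $\mathbf C_k\boldsymbol\omega_0=\mathbf 0$. So $\boldsymbol\omega_0$ lies in a $d$-dimensional subspace $E$ on which that Jacobian is injective. By the constant rank theorem, $\mathbf q(E)$ contains the image of a neighborhood of $\boldsymbol\omega_0$ in $\mathbb R^M$. An element of $\mathcal A_n$ that vanishes on $E$ therefore vanishes on that neighborhood, and is zero. Thus $\mathcal A_n$ embeds in the forms of degree $2n$ on $E$, and (4) follows.

Counting products gives
$$\dim\mathcal A_{n,S}\le\binom NS\binom{n+S-1}{S-1}. \tag{5}$$
Comparing (4) and (5) as $n\to\infty$ shows that $S^*\ge d$.

For an upper bound, we adapt the subset-counting idea that Eisenbrand and Shmonin used for integer cones [11]. Call $\mathbf p$ *standard* if $q^{\mathbf p}$ is not a linear combination of products $q^{\mathbf r}$ with $|\mathbf r|=|\mathbf p|$ and $\mathbf r$ lexicographically smaller than $\mathbf p$. The standard products of degree $n$ form a basis of $\mathcal A_n$. If $\mathbf p$ is standard and $\mathbf p'\le\mathbf p$ entrywise, then $\mathbf p'$ is standard: otherwise, multiply the relation for $q^{\mathbf p'}$ by $q^{\mathbf p-\mathbf p'}$.

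Let $\mathbf p$ be standard and $s=\|\mathbf p\|_0$. Every 0/1 vector supported in $\operatorname{supp}(\mathbf p)$ is then standard, so $\binom sn\le\dim\mathcal A_n$ for all $n$. By (4), for $0<\tau<1$,
$$(1+\tau^2)^s=\sum_n\binom sn\tau^{2n}\le\sum_{m\ge0}\binom{m+d-1}{d-1}\tau^m=(1-\tau)^{-d}.$$
For $\tau=3/5$ this reads $(34/25)^s\le(5/2)^d$. Since $(34/25)^3>5/2$, we get $s<3d$. Every $\mathcal A_n$ is therefore spanned by products with fewer than $3d$ distinct factors.

**Theorem 3.1.** *For every $N$ and all basis matrices,*
$$d\le S^*<3d\le3M .$$

For the SDCM, and more generally for commuting linearly independent basis matrices, $d=N$ and hence $S^*=N$. This is why the effect does not appear in [1]. In contrast, if the $\mathbf C_k$ form a basis of the symmetric matrices, then knowing that only a fraction $6/(M+1)$ of the coefficients can be nonzero does not lower any Barankin bound.

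## 4. Special Case: Generic Basis Matrices

Let $M\ge2$ and $\mathbf C_k=\mathbf H_k\mathbf H_k^T$, where $\mathbf H_k\in\mathbb R^{M\times r_k}$ and $1\le r_k\le M$. "Almost every" refers to Lebesgue measure on $(\mathbf H_1,\dots,\mathbf H_N)$. Our aim is to show that
$$\mathcal A_{n,M}=\mathcal P_n\qquad\text{for all }n\ge M. \tag{6}$$
This gives $S^*\le M$. It also gives $S^*\ge M$, by (5) and $\dim\mathcal P_n=\binom{2n+M-1}{M-1}$.

For fixed $n$, equation (6) says that a matrix with polynomial entries in the $\mathbf H_k$ has full rank. It holds almost everywhere as soon as it holds in one example. There are countably many $n$, so the example may depend on $n$. Adding further basis matrices preserves (6).

If all $r_k=M$, the example may even consist of indefinite forms, because the positive definite matrices form an open set. For arbitrary $r_k$, an example made of squares of linear forms suffices, because the other columns of $\mathbf H_k$ can be set to zero.

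For spaces of polynomials, $\mathcal U\mathcal V$ and $\mathcal U^n$ will denote the spans of the corresponding products.

### 4.1. A Space of $2M-1$ Quadratic Forms

Put $\ell_t(\boldsymbol\omega)=\sum_{m=1}^M\omega_mt^{m-1}$. As a polynomial in $t$, the square $\ell_t^2$ has $2M-1$ coefficients, which are linearly independent quadratic forms in $\boldsymbol\omega$. Let $\mathcal U$ be their span.

Raicu, Sam, Weyman, and Yang proved the following [2, Theorem 1.4]. *Let $G$ be a binary form of degree $b$ with indeterminate coefficients. For $n\ge b$, every form of degree $an$ in the coefficients of $G$ is a form of degree $n$ in the coefficients of $G^a$.* This is a rank statement about an integer matrix, so it holds over $\mathbb R$ as well as over $\mathbb C$. With $a=2$ and $b=M-1$, it gives $\mathcal U^n=\mathcal P_n$ for $n\ge M-1$.

Fix $2M$ distinct real numbers $t_1,\dots,t_M,s_1,\dots,s_M$. With $\ell_t'=\partial\ell_t/\partial t$, define the following elements of $\mathcal U$:
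$$v_i=\ell_{t_i}^2,\qquad w_i=\ell_{t_i}\ell'_{t_i},\qquad w_{M+i}=\ell_{s_i}^2\qquad(i=1,\dots,M).$$
Let $\mathcal U_0=\operatorname{span}\{v_1,\dots,v_M\}$. The $\ell_{t_i}$ are coordinates on $\mathbb R^M$, so $\dim\mathcal U_0=M$. Every monomial of degree greater than $M$ in these coordinates is divisible by some $v_i$. Hence
$$\mathcal U^n=\mathcal P_n=\mathcal U_0^{\,n-M}\mathcal P_M=\mathcal U_0^{\,n-M}\mathcal U^M\qquad(n\ge M). \tag{7}$$

Moreover, $\mathcal U_0$ and any $M-1$ of the $w_j$ span $\mathcal U$. To see this, let $\lambda$ be a linear functional on $\mathcal U$ that annihilates all of these. The polynomial $t\mapsto\lambda(\ell_t^2)$ has degree at most $2M-2$ and at least $2M-1$ zeros, counted with multiplicity. So $\lambda=0$.

### 4.2. Basis Matrices of Full Rank

In this subsection, $\mathcal U$ is any $N$-dimensional space of quadratic forms and $\mathcal U_0$ is a subspace of dimension $S<N$. We construct bases of $\mathcal U$ whose $S$-dimensional coordinate subspaces all collapse onto $\mathcal U_0$. The underlying dimension count is familiar from the theory of star configurations [12].

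Let $\mathcal V$ be the space of linear functionals on $\mathcal U$ that vanish on $\mathcal U_0$. Its dimension is $c=N-S$. Choose $\beta_1,\dots,\beta_N\in\mathcal V$ such that any $c$ of them span $\mathcal V$, and a basis $\alpha_1,\dots,\alpha_N$ of the dual space of $\mathcal U$. For small $\epsilon\ne0$, the functionals $\lambda_k=\beta_k+\epsilon\alpha_k$ also form a basis. Let $q_1,\dots,q_N\in\mathcal U$ be its dual basis.

Fix $n\ge S$. Within the space of forms of degree $n$ on $\mathcal U$, let $\mathcal I_\epsilon$ be spanned by the multiples of products of $S+1$ of the $\lambda_k$ with distinct indices. For small $\epsilon\neq0$, its codimension is the number of $S$-sparse $\mathbf p$ with $|\mathbf p|=n$. This is the coefficient of $t^n$ in
$$\sum_{j=0}^S\binom Nj\frac{t^j}{(1-t)^j}. \tag{8}$$

Now let $\epsilon=0$. A product of at most $S$ of the $\beta_k$ leaves at least $c$ of them unused, and these span $\mathcal V$. By induction, the products of $S+1$ of the $\beta_k$ with distinct indices span $\mathcal V^{S+1}$. The codimension of $\mathcal I_0$ is therefore the coefficient of $t^n$ in
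$$\frac1{(1-t)^S}\sum_{j=0}^S\binom{c+j-1}{j}t^j. \tag{9}$$

Both (8) and (9) agree with $(1-t)^{-N}$ through order $t^S$. Both become polynomials of degree at most $S$ when multiplied by $(1-t)^S$. Hence they are equal. Thus $\mathcal I_\epsilon$ is the range of a matrix that is continuous in $\epsilon$ and has constant rank near $0$. It follows that $\mathcal I_\epsilon\to\mathcal I_0$, in the sense that the orthogonal projections converge.

Suppose that $\mathcal A_{n,S}\ne\mathcal U^n$ along a sequence $\epsilon\to0$. Choose functionals $\Lambda_\epsilon$ on $\mathcal U^n$ of unit norm that annihilate $\mathcal A_{n,S}$. A subsequence converges to some $\Lambda\ne0$. Expanding $g=\sum_k\lambda_k(g)q_k$ shows that the form $g\mapsto\Lambda_\epsilon(g^n)$ lies in $\mathcal I_\epsilon$. So $g\mapsto\Lambda(g^n)$ lies in $\mathcal I_0$, which implies
$$\Lambda\big((g_0+\tau g)^n\big)=O(\tau^{S+1})\qquad\text{for all }g_0\in\mathcal U_0,\ g\in\mathcal U .$$
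The coefficient of $\tau^S$ gives $\Lambda(g_0^{n-S}g^S)=0$. By polarization, $\Lambda$ annihilates $\mathcal U_0^{\,n-S}\mathcal U^S$, which must then be a proper subspace of $\mathcal U^n$. This proves the following.

**Lemma 4.1.** *If $n\ge S$ and $\mathcal U^n=\mathcal U_0^{\,n-S}\mathcal U^S$ for an $S$-dimensional subspace $\mathcal U_0\subsetneq\mathcal U$, then $\mathcal U$ has a basis for which $\mathcal A_{n,S}=\mathcal U^n$.*

Together with (7), the lemma supplies an example of (6) with $2M-1$ quadratic forms.

### 4.3. Basis Matrices of Arbitrary Rank

We return to the notation of Section 4.1 and fix $n\ge M$. Take as the $q_k$ the $6M$ squares
$$\big(\ell_{t_i}+\epsilon a\,\ell_{t_i}'+\epsilon b\,\ell_{s_i}\big)^2,\qquad i=1,\dots,M,\quad a\in\{0,1\},\quad b\in\{0,1,2\}.$$
They form $M$ clusters, indexed by $i$. Let $m_1+\dots+m_M=n$. Choosing one square from each cluster, raising it to the power $m_i$, and multiplying gives an element of $\mathcal A_{n,M}$. By multilinearity, the $i$th factor may be replaced by any linear combination of the six $m_i$th powers in its cluster.

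Let $\mu_i,\nu_i\in\{0,1\}$ with $\mu_i+\nu_i\le m_i$. As the $i$th factor, use the forward difference of order $\mu_i$ in $a$ and of order $2\nu_i$ in $b$, divided by $\epsilon^{\mu_i+2\nu_i}$. As $\epsilon\to0$, it converges to a nonzero multiple of
$$\ell_{t_i}^{\,2m_i-\mu_i-2\nu_i}(\ell'_{t_i})^{\mu_i}\ell_{s_i}^{\,2\nu_i}=v_i^{\,m_i-\mu_i-\nu_i}\,w_i^{\mu_i}\,w_{M+i}^{\nu_i}.$$

Let $\mathcal W_j$ be the span of the products of $j$ factors from $v_1,\dots,v_M,w_1,\dots,w_{2M}$ in which no $w$ is repeated. We have just shown that each such product with $j=n$ is a limit of elements of $\mathcal A_{n,M}$.

A product with fewer than $M$ factors leaves more than $M-1$ of the $w$'s unused, and these span $\mathcal U$ together with $\mathcal U_0$. So $\mathcal W_j=\mathcal W_{j-1}\mathcal U$ for $1\le j\le M$, and $\mathcal W_M=\mathcal U^M$. By (7),
$$\mathcal W_n\supseteq\mathcal U_0^{\,n-M}\mathcal W_M=\mathcal P_n .$$
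A finite spanning set remains spanning under small perturbations. Hence $\mathcal A_{n,M}=\mathcal P_n$ for small $\epsilon\ne0$. Combining this example with that of Section 4.2 gives our main result.

**Theorem 4.2.** *Let $M\ge2$. Suppose that either all $r_k=M$ and $N\ge2M-1$, or the $r_k$ are arbitrary and $N\ge6M$. Then $S^*=M$ for almost every choice of the basis matrices.*

### 4.4. Consequences for the Estimator Variance

For $N\le M(M+1)/2$, almost all basis matrices are linearly independent, so Theorem 2.1(b) applies. Also, $[\mathbf J^{-1}]_{kk}\ge1/J_{kk}$ and $J_{kk}=\frac12\|\tilde{\mathbf C}_0^{-1/2}\mathbf C_k\tilde{\mathbf C}_0^{-1/2}\|_F^2$.

For $N=M(M+1)/2$, the set $\tilde{\mathbf C}(\Omega)$ is open among the symmetric matrices. Then $\mathbf y\mathbf y^T$ is complete for the exponential family indexed by $\Omega$ [13]. Call an estimator *even* if $\hat z(-\mathbf y)=\hat z(\mathbf y)$, that is, if it is a function of $\mathbf y\mathbf y^T$. By Theorem 2.1(a), for $S\ge S^*$, two even finite-variance estimators with the same mean on $\mathcal X_{S,+}$ agree almost everywhere. Replacing any estimator by its even part preserves its mean and does not increase its variance. We obtain the following.

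**Corollary 4.3.** *Under the conditions of Theorem 4.2, let $N\le M(M+1)/2$ and $S\ge M$. For almost every choice of the basis matrices, and for all $\sigma^2>0$, $\mathbf x_0\in\mathcal X_{S,+}$, and $k$,*
$$L_k(\mathbf x_0)=[\mathbf J^{-1}]_{kk}\ \ge\ \frac{2\lambda_{\min}^2(\tilde{\mathbf C}_0)}{\|\mathbf C_k\|_F^2}.$$
*If $N=M(M+1)/2$, then in addition every even estimator with finite variance at $\mathbf x_0$ has the least variance at $\mathbf x_0$ among all estimators with the same mean on $\mathcal X_{S,+}$.*

When the signal covariance is nonsingular, the minimum variance for a *zero* coefficient thus grows quadratically with the signal power. For the SDCM it never exceeds $2\sigma^4/r_k$ [1].

The second statement applies to the sparsity-constrained maximum likelihood estimator, with ties broken as a function of $\mathbf y\mathbf y^T$, wherever its variance is finite. For the SDCM, [1] leaves open whether that estimator can be improved without changing its mean. In the present setting it cannot.

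### 4.5. Several Observations

Stacking $T$ independent observations gives an SCM with basis matrices $\mathbf I_T\otimes\mathbf C_k$. Theorem 3.1 yields $S^*<3TM$. The quadratic forms are now $q_k(\mathbf W)=\operatorname{tr}(\mathbf C_k\mathbf W\mathbf W^{\mathsf T})$ with $\mathbf W\in\mathbb R^{M\times T}$.

Let $T\le M$ and let the $\mathbf C_k$ be a basis of the symmetric matrices. The span $\mathcal U$ of the $q_k$ is then the span of the entries of $\mathbf W\mathbf W^{\mathsf T}$. At a $\mathbf W$ of full rank, the Jacobian has kernel $\{\mathbf W\mathbf A:\mathbf A\text{ skew-symmetric}\}$, so $d=TM-T(T-1)/2$. For $T=M$ this gives $S^*=d=N$, and we may assume $T<M$.

By (4), the algebra generated by $\mathcal U$ has Krull dimension $d$. Noether normalization provides a $d$-dimensional $\mathcal U_0\subset\mathcal U$ with $\mathcal U^{m+1}=\mathcal U_0\,\mathcal U^m$ for some $m$. Let $I$ be the ideal of $\mathbb R[\mathbf W]$ generated by $\mathcal U_0$. The elements of $\mathcal U$ are integral over $I$, so those of $\mathcal U^d$ are integral over $I^d$.

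The Briançon–Skoda theorem [14] states that if an ideal $I$ of a polynomial ring over a field has $d$ generators, then the integral closure of $I^d$ lies in $I$. Thus every element of $\mathcal U^d$ can be written as $\sum_ig_iG_i$, with $g_i\in\mathcal U_0$ and forms $G_i$ of degree $2d-2$.

We average this identity over $\mathbf W\mapsto\mathbf W\mathbf O$, with $\mathbf O$ orthogonal. The invariant polynomials are the polynomials in $\mathbf W\mathbf W^{\mathsf T}$ [15], so $\mathcal U^d=\mathcal U_0\,\mathcal U^{d-1}$. Hence Lemma 4.1 applies with $S=d$ for all $n\ge d$. As before, one example for each $n$ gives $S^*\le d$ almost everywhere, and Theorem 3.1 gives equality.

**Theorem 4.4.** *With $T$ independent observations, $S^*<3TM$ for all basis matrices. If $T\le M$ and $N=M(M+1)/2$, then $S^*=TM-T(T-1)/2$ for almost every choice of basis matrices of full rank.*

## 5. Examples

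*Three directions in the plane.* Let $M=2$, $N=3$, and $\mathbf C_k=\mathbf a_k\mathbf a_k^T$, with $\mathbf a_{1,2}=(\pm\sqrt3/2,\,1/2)^T$ and $\mathbf a_3=(0,-1)^T$. Here $S^*=2$ can be checked directly.

The linear forms $\eta_k=\mathbf a_k^T\boldsymbol\omega$ sum to zero. Let $R_{ij}$ be the substitution that fixes $\eta_i$ and negates $\eta_j$. For $P\in\mathcal P_n$ we have $P+R_{ij}P\in\mathcal A_{n,2}$. So any $\Lambda$ annihilating $\mathcal A_{n,2}$ satisfies $\Lambda R_{ij}=-\Lambda$.

Hence $\Lambda$ is invariant under $R_{12}R_{13}$, which fixes $\eta_1$ and sends $\eta_2$ to $\eta_2-2\eta_1$. The range of $R_{12}R_{13}-\mathrm{id}$ consists of all multiples of $\eta_1$ in $\mathcal P_n$, so $\Lambda$ annihilates these. By symmetry it also annihilates the multiples of $\eta_2$. Thus $\Lambda=0$ for $n\ge1$, and $S^*=d=2$.

The third component of (3) is $y_2^2-y_1^2/3-2\sigma^2/3$. For $S=2$ and $\mathbf x_0=(\xi,\xi,0)^T$, the Barankin bound for the zero coefficient is therefore
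$$L_3(\mathbf x_0)=\xi^2+\tfrac83\,\xi\sigma^2+\tfrac{20}9\,\sigma^4 .$$
An oracle that knows the support would achieve variance zero.

*Few basis matrices.* Let $q_k=\omega_k^2$ for $k\le M$, and $q_{M+1}=(\omega_1+\dots+\omega_M)^2$. Sign changes of the $\omega_k$ fix $q_1,\dots,q_M$ and generically give $q_{M+1}$ exactly $2^{M-1}$ values. Hence the products $q^{\mathbf p}$ with $p_{M+1}<2^{M-1}$ are linearly independent.

For $M=4$, this includes all products with $|\mathbf p|=5$. By (2), some estimator has mean $x_1\cdots x_5$. Taking independent copies of this model and multiplying the estimators, we obtain from Theorem 2.1(a) that $S^*=N=5d/4$ for arbitrarily large $d$. So the factor 3 in Theorem 3.1 cannot be lowered below $5/4$.

The same example shows that, for $N>M$ and almost all basis matrices of any ranks,
$$\dim\mathcal A_n\ge\big(2^{M-1}-o(1)\big)\binom{n+M-1}{M-1}\qquad(n\to\infty).$$
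By (5), $S^*>M$ whenever $\binom NM<2^{M-1}$. This holds for $M<N\le5M/4$ and $M\ge11$, since then $\binom NM\le(5/4)^M5^{N-M}<1.87^M<2^{M-1}$. Theorem 4.2 therefore needs a ratio $N/M$ bounded away from 1, apart from the trivial case $N=M$.

## 6. Conclusion

In the SCM, sparsity affects minimum-variance estimation only below a critical degree. This degree does not depend on the SNR and is less than three times the dimension of the observation. It equals that dimension for almost every choice of at least $2M-1$ basis matrices of full rank, or at least $6M$ of arbitrary ranks.

These results concern estimators with a prescribed mean. They do not prevent sparsity from lowering the mean squared error through a favorable choice of bias. We have not determined the best factor in Theorem 3.1, which lies between $5/4$ and $3$, or the generic value of $S^*$ for $N$ between $M$ and the thresholds of Theorem 4.2.
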